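# Elementary derivation of the distribution of transmission eigenvalues in a disordered wire without time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formula of Beenakker and Rejaei, which solves the Dorokhov-Mello-Pereyra-Kumar equation for symmetry index $\beta=2$ and ballistic initial condition, for any number of channels $N$ and any wire length $L$. The distribution is written as a Vandermonde determinant times a Wronskian, with respect to $L$, of the single-channel solution. The equation then follows from the product rule. The initial condition follows from an integration by parts, which also gives the normalization constant. No Schrödinger equation, two-point Green's function, completeness relation, or limit of coalescing initial points is needed. Two further elementary arguments show that the result is non-negative and that no other family of symmetric probability distributions solves the problem. At fixed $N$, the metallic and insulating limits are read off from a single integral.

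## I. Introduction

Phase-coherent transport through a wire with $N$ channels is governed by its transmission eigenvalues $T_n=(1+\lambda_n)^{-1}$, with $\lambda_n\ge0$. For a weakly disordered, quasi-one-dimensional wire, their joint distribution $P$ evolves with the length $L$ according to the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation [1,2]. If time-reversal symmetry is broken ($\beta=2$), this equation reads

$$
\frac{\partial P}{\partial t}=\sum_{i=1}^N\partial_i\Bigl(a_i\Delta^2\,\partial_i\frac{P}{\Delta^2}\Bigr),\qquad
\Delta=\prod_{i<j}(\lambda_j-\lambda_i).
\tag{1.1}
$$

Here $t=L/(Nl)$, with $l$ the mean free path, $\partial_i=\partial/\partial\lambda_i$, and $a_i=a(\lambda_i)$ with $a(\lambda)=\lambda(1+\lambda)$. No probability flows through $\lambda_i=0$. The initial condition is ballistic: all $\lambda_n$ vanish at $t=0$.

Beenakker and Rejaei [3] solved this problem for all $N$ and $t$. As a density in the variables $x_n\geq 0$, defined by $\lambda_n=\sinh^2x_n$, their solution is

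$$
\begin{aligned}
P(\{x_n\},t)={}&C(t)\prod_{i<j}(\sinh^2x_j-\sinh^2x_i)\prod_i\sinh2x_i\\
&\times\operatorname{Det}\left[\int_0^\infty dk\,e^{-k^2t/4}\tanh(\tfrac12\pi k)\,k^{2m-1}\,\mathrm P_{\frac12(ik-1)}(\cosh2x_n)\right],
\end{aligned}
\tag{1.2}
$$

where $\mathrm P_\nu$ is the Legendre function and $1\le m,n\le N$. From this formula Frahm [4] obtained all correlation functions. Wang and Wolfs [5] recently used it to prove the universality of the conductance fluctuations.

The derivation in Ref. [3] maps Eq. (1.1) onto a Schrödinger equation for free fermions. It builds their Green's function from a complete set of eigenfunctions, and then lets $N$ distinct initial positions merge at the origin. Caselle [6] recovered the result from harmonic analysis on a symmetric space. The shortest route known to us is assembled from the theory of non-colliding diffusions. There the Schrödinger equation is replaced by a conjugation with $\Delta$ [7,8], the propagator is a Karlin-McGregor determinant [9], and the ballistic solution is its limit for coalescing initial points [10]. That route still solves the problem for arbitrary initial data first, and it still needs the spectral theory of the Legendre operator to arrive at Eq. (1.2).

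Here we show that the ballistic problem can be treated on its own. If $p$ solves the single-channel equation, then so do $\partial_tp,\partial_t^2p,\ldots$, and these functions already fill the determinant. That Eq. (1.2) can be rewritten in such a form was shown by Wang and Wolfs [5], who identified it as an ensemble of derivative type, a notion due to Kieburg and Kösters [11]. They start from the known solution. Our point is that in this form the solution can be proved directly, in a few lines.

In Sec. II we prove that Eq. (1.2) satisfies the DMPK equation and its boundary and initial conditions, for every $N\geq1$ and $t>0$, and we compute $C(t)$. In Sec. III we prove that it is non-negative, and that it is the only solution among symmetric probability distributions. Section IV treats the metallic and insulating limits at fixed $N$. Section V compares the proof with earlier ones.

## II. Exact solution

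We write

$$
A=\partial_\lambda\,a(\lambda)\,\partial_\lambda,\qquad \mathcal A=\sum_iA_i,
$$

where $A_i$ acts on $\lambda_i$. Since $\mathcal A$ commutes with permutations of the variables, $\mathcal A\operatorname{Det}f_m(\lambda_n)$ is the sum of the $N$ determinants in which one function $f_m$ is replaced by $Af_m$. In this section, a *test function* is a smooth function on $[0,\infty)^N$ which, together with each of its derivatives, grows at most polynomially.

### A. Single channel

The case $N=1$ is classical [12]. We derive the properties that we need.

The real function $\varphi_k(\lambda)=\mathrm P_{\frac12(ik-1)}(1+2\lambda)$ is the solution of Legendre's equation $A\varphi_k=-\varepsilon_k\varphi_k$, $\varepsilon_k=\frac14(k^2+1)$, which is smooth at $\lambda=0$ and has $\varphi_k(0)=1$. The only other fact about it that we quote is Mehler's integral [13],

$$
\tanh(\tfrac12\pi k)\,\varphi_k(\sinh^2x)=\frac2\pi\int_x^\infty\frac{\sin ku\;du}{\sqrt{\sinh^2u-\sinh^2x}},\qquad k,x>0.
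\tag{2.1}
$$

For $t>0$ we define

$$
p(\lambda,t)=\frac12\int_0^\infty dk\,e^{-\varepsilon_kt}\,k\tanh(\tfrac12\pi k)\,\varphi_k(\lambda),\qquad p_m=\partial_t^mp.
\tag{2.2}
$$

The quantity $\varepsilon_k\varphi_k^2+a\varphi_k'^2$ has derivative $-a'\varphi_k'^2\le0$, so $|\varphi_k|\le1$. Also $a\varphi_k'=-\varepsilon_k\int_0^\lambda\varphi_k$, so $|\varphi_k'|\le\varepsilon_k$. We may therefore differentiate under the integral, and find

$$
a\,\partial_\lambda p_m=\int_0^\lambda p_{m+1}\,d\lambda',\qquad Ap_m=p_{m+1}.
\tag{2.3}
$$

When Eq. (2.1) is inserted into Eq. (2.2), the $k$-integral becomes Gaussian. With $\lambda=\sinh^2x$ it gives

$$
p(\lambda,t)=\int_x^\infty\frac{g(u,t)\,du}{\sqrt{\sinh^2u-\lambda}},\qquad
g(u,t)=\frac{2e^{-t/4}}{\sqrt{\pi t^3}}\,u\,e^{-u^2/t}.
\tag{2.4}
$$

Hence $p>0$. Interchanging the integrations, we obtain

$$
\int_0^\infty\lambda^jp\,d\lambda\le2\int_0^\infty g(u,t)\sinh^{2j+1}u\,du,
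$$

with equality for $j=0$. The right-hand side equals $1$ for $j=0$, and is $O(t^j)$ as $t\to0$. So $p$ is a probability density, all of whose moments of positive order tend to zero with $t$.

Since $\sinh^2u-\sinh^2x\ge u-x$ for $u\geq x\ge1$, Eq. (2.4) also gives $p_m=O(e^{-x^2/2t})$ for large $x$, locally uniformly in $t>0$. This decay is faster than any power of $\lambda$. The flux $a\,\partial_\lambda p_m$ likewise decays faster than any power, by Eq. (2.3) and $\int_0^\infty p_{m+1}\,d\lambda=0$. The flux vanishes at $\lambda=0$, as does $a$. Thus $A$ can be moved from $p_m$ onto a test function without boundary terms.

### B. From one channel to $N$ channels

We substitute $P=\Delta F$ into Eq. (1.1), as in Refs. [7,8]. By the product rule,

$$
\sum_i\partial_i\Bigl(a_i\Delta^2\partial_i\frac F\Delta\Bigr)
=\sum_i\partial_i\bigl[a_i(\Delta\,\partial_iF-F\,\partial_i\Delta)\bigr]
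=\Delta\,\mathcal AF-F\,\mathcal A\Delta.
\tag{2.5}
$$

Now $\Delta=\operatorname{Det}\lambda_n^{m-1}$, and

$$
A\lambda^j=j(j+1)\lambda^j+j^2\lambda^{j-1}.
\tag{2.6}
$$

The last term is proportional to the preceding row of the determinant and drops out. Therefore $\mathcal A\Delta=c\Delta$, with $c=\sum_{j=0}^{N-1}j(j+1)=\frac13(N^3-N)$, and the DMPK equation becomes

$$
\partial_tF=(\mathcal A-c)F.
$$

Each $p_m$ satisfies $\partial_tp_m=Ap_m$. It follows that

$$
P=\frac{e^{-ct}}{Z}\,\Delta\,W,\qquad W=\operatorname{Det}\bigl[\partial_t^{m-1}p(\lambda_n,t)\bigr],
\tag{2.7}
$$

solves Eq. (1.1) for any constant $Z\neq0$. It is symmetric in the $\lambda_n$. The current in direction $i$ is, up to sign, the square bracket in Eq. (2.5), and this vanishes at $\lambda_i=0$ as required.

### C. Ballistic initial condition

Because $p_m=A^mp$, the Wronskian is obtained by letting a Vandermonde determinant of operators act on a product:

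$$
W=\Delta(A)\prod_np(\lambda_n,t),\qquad \Delta(A)=\operatorname{Det}A_n^{m-1}.
$$

We multiply Eq. (2.7) by a test function $f$ and integrate by parts. Since the moments of $p$ tend to zero,

$$
\int fP\,d\lambda=\frac{e^{-ct}}Z\int\prod_np(\lambda_n,t)\;\Delta(A)(\Delta f)\,d\lambda
\;\xrightarrow[t\to0]{}\;\frac1Z\,\bigl[\Delta(A)(\Delta f)\bigr](0).
\tag{2.8}
$$

The limit is evaluated by counting degrees. The Taylor expansion of $\Delta f$ starts with $f(0)\Delta$, of degree $M=\frac12N(N-1)$. Every term of $\Delta(A)$ contains $M$ operators $A_i$, and by Eq. (2.6) each of them lowers the degree by at most one. So only $f(0)\Delta$ contributes at the origin, and each $A_i$ must act through its lowering part $B=\partial_\lambda\lambda\partial_\lambda$.

We have $(B^m\lambda^j)(0)=(m!)^2\delta_{mj}$. When the two Vandermonde determinants are expanded, only the $N!$ pairs of equal permutations therefore survive:

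$$
\bigl[\Delta(A)(\Delta f)\bigr](0)=Zf(0)\qquad\text{for}\qquad Z=N!\prod_{m=0}^{N-1}(m!)^2.
\tag{2.9}
$$

With this choice of $Z$, we have $\int fP\,d\lambda\to f(0)$, which is the ballistic initial condition.

For a symmetric test function, one more integration by parts gives

$$
\frac d{dt}\int fP\,d\lambda=\int(\mathcal Gf)P\,d\lambda,\qquad
\mathcal Gf=\frac{(\mathcal A-c)(\Delta f)}{\Delta}=\sum_i\frac{\partial_i(a_i\Delta^2\partial_if)}{\Delta^2}.
\tag{2.10}
$$

The two forms of $\mathcal G$ agree by Eq. (2.5). Taking $f=1$ shows that $\int P\,d\lambda=1$ for all $t$.

It remains to recognize the formula. The derivative $\partial_t^{m-1}$ inserts a factor $(-\varepsilon_k)^{m-1}$ into Eq. (2.2). Row operations in $W$ reduce this factor to its leading term $(-k^2/4)^{m-1}$. Since $1+2\lambda=\cosh2x$ and $d\lambda=\sinh2x\,dx$, Eq. (2.7) is precisely Eq. (1.2), with

$$
C(t)=\frac{(-1)^{N(N-1)/2}\exp\bigl[-\tfrac1{12}N(4N^2-1)\,t\bigr]}{2^{N^2}\,N!\,\prod_{m=0}^{N-1}(m!)^2}.
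\tag{2.11}
$$

## III. Positivity and uniqueness

By a *probability solution* we mean a measurable family of symmetric probability measures on $[0,\infty)^N$ whose averages satisfy

$$
\langle f\rangle_t=f(0)+\int_0^t\langle\mathcal Gf\rangle_\tau\,d\tau
\tag{3.1}
$$

for every smooth symmetric $f$ of compact support. The support may touch the boundary. Note that $\mathcal Gf$ is smooth, because $(a_i\partial_i-a_j\partial_j)f$ vanishes at $\lambda_i=\lambda_j$.

Equation (3.1) is the weak form of the DMPK equation with its boundary and initial conditions. It does not assume that a density exists. By Sec. II C it is satisfied by $P$. We now show that $P\geq 0$ and that there is no other probability solution.

### A. Positivity

Fix $h>0$ and let

$$
F_N(\lambda_1,\ldots,\lambda_N;t)=\operatorname{Det}p\bigl(\lambda_n,t+(m-1)h\bigr).
$$

Taking successive differences of the rows shows that $h^{-M}F_N\to W$ as $h\to0$. So it is enough to prove that $F_N\ge0$, for all $t>0$, in the sector $\Omega=\{0<\lambda_1<\cdots<\lambda_N\}$. This is a total-positivity property of the kind studied by Karlin and McGregor [9,14]. We prove it by induction on $N$, the case $N=1$ being $p>0$.

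Let $\eta(y)=|y|^3/(1+|y|)^2$ for $y<0$ and $\eta(y)=0$ for $y\ge0$. This function is convex and twice continuously differentiable, with $\eta(y)\le\max(-y,0)$. Put $H(t)=\int_\Omega\eta(F_N)\,d\lambda$. Since $\partial_tF_N=\mathcal AF_N$,

$$
\frac{dH}{dt}=-\int_\Omega\eta''(F_N)\sum_ia_i(\partial_iF_N)^2\,d\lambda\le0.
\tag{3.2}
$$

There are no boundary terms: $\eta'(F_N)=\eta'(0)=0$ where two variables coincide, and the flux vanishes at $\lambda_1=0$ and at infinity.

Now expand $F_N$ along the row $m=1$. The first term, $p(\lambda_1,t)F_{N-1}(\lambda_2,\ldots,\lambda_N;t+h)$, is non-negative by induction. The remainder consists of fewer than $N!$ products

$$
\pm\,p(\lambda_n,t)\prod_{i\ne n}p(\lambda_i,t_i),\qquad n\ge2,\quad t_i\ge h.
$$

In each product we bound $p(\lambda_1,t_1)$ by $p(0,h)$, using Eq. (2.2) and $|\varphi_k|\le1$. We then integrate $\lambda_1$ over $(0,\lambda_n)$ and the other variables over $(0,\infty)$. The result is

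$$
H(t)\le N!\,p(0,h)\int_0^\infty\lambda\,p(\lambda,t)\,d\lambda\;\xrightarrow[t\to0]{}\;0.
\tag{3.3}
$$

As $H$ is non-negative and non-increasing, it vanishes identically. Hence $F_N\ge0$ in $\Omega$, and by symmetry $P\ge0$ everywhere.

### B. Uniqueness

Uniqueness for the stochastic differential equation behind Eq. (1.1) was proved by Butz [15]. For Eq. (3.1) it can be obtained directly from moments. We use the antisymmetrized version of a single-channel hierarchy familiar from the theory of randomly layered media [16].

Let $T=(1+\lambda)^{-1}$, $R=1-T$, and $e_j=TR^j$. From $ae_j'=jR^j-(j+1)R^{j+1}$ and $R'=T(1-R)$ we get

$$
Ae_j=j^2(e_{j-1}-e_j)+(j+1)^2(e_{j+1}-e_j).
\tag{3.4}
$$

For an $N$-tuple $J=(j_1,\ldots,j_N)$ of non-negative integers, define

$$
\Phi_J=\frac{\operatorname{Det}e_{j_m}(\lambda_n)}{\Delta}
=\frac{\operatorname{Det}R_n^{j_m}}{\prod_{i<j}(R_j-R_i)}\,\prod_nT_n^N.
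\tag{3.5}
$$

The second equality uses $R_j-R_i=T_iT_j(\lambda_j-\lambda_i)$, and shows that $\Phi_J$ is a symmetric polynomial in the $T_n$. By Eqs. (2.10) and (3.4),

$$
\mathcal G\Phi_J=(\mathcal D-c)\Phi_J,
$$

where $\mathcal D$ is the difference operator of Eq. (3.4), summed over the $N$ indices.

These functions satisfy $|\Phi_J|\le1$. Indeed, $\sum_je_j(\lambda)e_j(\lambda')=(1+\lambda+\lambda')^{-1}$, so the Cauchy-Binet formula and Cauchy's determinant give

$$
\sum_{j_1<\cdots<j_N}\Phi_J^2=\frac{1}{\Delta^2}\operatorname{Det}\frac1{1+\lambda_m+\lambda_n}=\prod_{m,n}\frac1{1+\lambda_m+\lambda_n}\le1.
\tag{3.6}
$$

Equation (3.1) extends to $f=\Phi_J$. To see this, apply it to $\chi(S/\rho)\Phi_J$, where $S=\sum_i\lambda_i$ and $\chi$ is a smooth function of compact support equal to $1$ near zero. One has $\mathcal GS=N^2+2NS$ and $\sum_ia_i\le S+S^2$, while $a_i\partial_i\Phi_J=-R_i\,\partial\Phi_J/\partial T_i$ is bounded. So $\mathcal G(\chi\Phi_J)$ stays bounded as $\rho\to\infty$, and dominated convergence applies.

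Now take two probability solutions, and let $d_J(t)$ be the difference of their averages of $\Phi_J$. Then

$$
\partial_td_J=(\mathcal D-c)d_J,\qquad d_J(0)=0,\qquad|d_J|\le2.
\tag{3.7}
$$

The function $V_J=\sum_m(2j_m+1)$ satisfies $\mathcal DV=2V$. For $\delta>0$, the numbers $y_J=d_J-\delta e^{3t}V_J$ start out negative, and all but finitely many are negative for all $t$. Suppose that one of them reaches zero, and consider the first time this happens. For that index and at that time $\mathcal Dy_J\le0$, so

$$
\partial_ty_J=\mathcal Dy_J-(c+1)\,\delta e^{3t}V_J<0.
$$

This is impossible for a function that reaches zero from below. Letting $\delta\to0$ gives $d_J\le0$, and exchanging the two solutions gives $d_J=0$.

Finally, every antisymmetric polynomial in the $R_n$ is a linear combination of the determinants $\operatorname{Det}R_n^{j_m}$. By Eq. (3.5), the two solutions, weighted with the positive factor $\prod_nT_n^N$, therefore agree on all symmetric polynomials in the $R_n$. They are symmetric measures on the bounded set $[0,1)^N$, so they coincide by the Weierstrass approximation theorem.

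We have now proved the full statement. *For every $N\ge1$, the $\beta=2$ DMPK equation with ballistic initial condition has exactly one probability solution. For every $t>0$ its density is given by Eq. (1.2), with the constant (2.11).*

## IV. Metallic and insulating regimes

The Wronskian also shortens the passage to the limiting forms found in Ref. [3]. The ratio $g^{-1}\partial_t^mg$ is a polynomial in $u^2$ of degree $m$, with leading coefficient $t^{-2m}$. Inserting Eq. (2.4) into $W$ and combining rows, we obtain the exact representation

$$
\begin{aligned}
P(\{x_n\},t)\propto{}&\prod_{i<j}(\sinh^2x_j-\sinh^2x_i)\prod_n\sinh2x_n\\
&\times\int_{u_n>x_n}\prod_{i<j}(u_j^2-u_i^2)\prod_n\frac{u_ne^{-u_n^2/t}\,du_n}{\sqrt{\sinh(u_n-x_n)\sinh(u_n+x_n)}}.
\end{aligned}
\tag{4.1}
$$

In this section $N$ is fixed, and factors depending only on $N$ and $t$ are omitted. We abbreviate

$$
Q=\prod_{i<j}(\sinh^2x_j-\sinh^2x_i)(x_j^2-x_i^2).
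$$

For the metallic limit, let $t\to0$ at fixed distinct $x_n>0$. We substitute $u_n=x_n+tw_n$. By dominated convergence, each integration reduces to $\int_0^\infty e^{-2x_nw}w^{-1/2}dw\propto x_n^{-1/2}$, so

$$
P\propto[1+o(1)]\,Q\prod_ne^{-x_n^2/t}(x_n\sinh2x_n)^{1/2}.
\tag{4.2}
$$

For the insulating limit, let $t\to\infty$ while the ratios $x_n/t$ tend to distinct positive numbers $\xi_n$. We substitute $u_n=x_n+w_n$, and dominated convergence gives

$$
P\propto[1+o(1)]\,Q\prod_nb(\xi_n)\,e^{-x_n^2/t}\,x_n(\sinh2x_n)^{1/2},\qquad
b(\xi)=\int_0^\infty\frac{e^{-2\xi w}\,dw}{\sqrt{e^w\sinh w}}.
\tag{4.3}
$$

In the windows $x_n=(n-\frac12)t+O(\sqrt t)$, where the insulating formula of Ref. [3] has its peak, the factors $b(\xi_n)$ are constants and that formula is recovered.

The pair factor $Q$ is thus the same in both limits, because in both of them $u_n/x_n\to1$ in Eq. (4.1). We claim no uniformity in $N$. Rigorous large-$N$ results are given in Ref. [5].

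## V. Comparison with earlier derivations

Our proof shares the conjugation (2.5) with the theory of non-colliding diffusions; for the present operator it appears in Ref. [8]. The form (2.7) of the answer appears, with powers of the Legendre operator in place of $t$-derivatives, in Ref. [5]. The pairing of polynomials with the functions $A^mp$ in Sec. II C is related to the biorthogonality used by Frahm [4].

The simplification lies in the steps that are no longer needed. The derivations through a propagator require the two-point Green's function of $A$, and hence the completeness and normalization of its continuum eigenfunctions (the Mehler-Fock inversion theorem). They must then resolve a ratio of two vanishing determinants. The derivation on a symmetric space requires the spherical functions and their inversion formula in rank $N$. Here all of this is replaced by the observation that $t$-derivatives of a solution are solutions, and by the degree count (2.9). The only quoted result on Legendre functions, beyond their differential equation, is the one-dimensional integral (2.1). No completeness theorem for them is used, even for uniqueness.

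The method is specific to the ballistic initial condition. It bypasses, and so does not produce, the propagator from an arbitrary starting point. It is also specific to $\beta=2$, because the cancellation of first derivatives in Eq. (2.5) requires the weight $\Delta^2$. Whether a comparably direct construction exists for $\beta=1$ or $4$ is left open.
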